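# On Second-Order Sufficient Conditions without Tangentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient optimality conditions stated through second order tangent sets need a hypothesis on the feasible set, such as second order tangentiability with locally compact tangent cones, or outer second order regularity. We replace these hypotheses by a number, the *defect* of the set in a direction. For a nonsmooth problem in a normed space we prove quadratic growth when critical sequences have convergent subsequences of directions, in the norm or in a weaker topology, and the tangent set conditions hold with a margin exceeding the defect times the norm of the first order approximation. In separable spaces this constant is best possible for every set and every direction, and we characterize the sets for which any positive margin suffices. The sufficient condition of Dhara, Luc and Tinh is a special case with zero defect.

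*Mathematics Subject Classification.* 49K27, 49J52, 90C30, 90C46.

*Key words.* Second order tangent sets, second order approximations, tangentiability, second order regularity, quadratic growth.

## 1. Introduction

Second order tangent sets depend only on the feasible set, and they give necessary optimality conditions without any assumption on that set. The corresponding sufficient conditions can fail, because the tangent sets may overlook some feasible sequences. Two remedies are in use. Bonnans, Cominetti and Shapiro [3, 4] assume outer second order regularity, an approach extended to nonconvex constraints in [9]. Penot [14] works in finite dimensions and requires the derivative to be strictly positive on the asymptotic second order tangent cone, transversally to the critical direction. Recent directional versions of his condition are given in [13].

Dhara, Luc and Tinh [8, Theorems 4.6 and 4.6'] carried Penot's condition to normed spaces and to functions admitting approximations in the spirit of [1, 10, 11]. They assume that the feasible set is second order tangentiable and that its second order tangent cones are locally compact.

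Another line of work replaces tangent sets by a second subderivative or a curvature functional, which has to be computed for the gradient or multiplier at hand; see [15, Theorem 13.24] and [2, 6]. For a closed, parabolically derivable set in $\mathbb R^n$ and a fixed proximal normal, the two descriptions agree exactly under parabolic regularity [12, Theorem 3.3].

In this paper we determine how much the tangent sets can overlook, for an arbitrary set and for nonsmooth objectives. To a direction $u$ and a subset $E$ of the asymptotic cone, on which strict positivity is required, we attach a defect $\delta_E(u)\in[0,+\infty]$. Our sufficient condition asks that the usual second order inequality hold with a margin $c>\|A\|\delta_E(u)$, where $A$ is a bounded first order approximation. Both remedies above are cases of zero defect. Only a first order compactness assumption remains, and it is automatic for the weak topology of a reflexive space. When $E$ is separable, no smaller constant can replace $\delta_E(u)$.

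Section 2 introduces the defect and relates it to tangentiability. Section 3 presents one-sided approximations and a dual description of the defect. Section 4 contains the sufficient condition, its sharpness and the resulting characterization of feasible sets. Section 5 treats convex sets.

## 2. Tangent directions

Throughout, $X$ is a real normed space with dual $X^*$ and unit sphere $S_X$, and $\bar x\in S\subset X$. We write $t_n\downarrow0$ for a positive null sequence, and we put $d(x,\emptyset)=+\infty$. The first and second order tangent cones of $S$ at $\bar x$ are
$$T=\{u:\ \exists\,t_n\downarrow0,\ u_n\to u,\ \bar x+t_nu_n\in S\},$$
$$T''(u)=\{z:\ \exists\,t_n,s_n\downarrow0,\ z_n\to z,\ \bar x+t_nu+t_ns_nz_n\in S\}.$$
Adding the requirement $t_n/s_n\to1$, or equivalently $s_n=t_n$, gives the *parabolic tangent set* $T^2(u)$. Adding $t_n/s_n\to0$ gives the *asymptotic second order tangent cone* $T_0^2(u)$; see [5, 14]. These sets are empty when $u\notin T$. We first record some standard facts (cf. [7, 14]).

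**Lemma 2.1.** *Let $u\in T$.*

(i) *The sets $T^2(u)$ and $T_0^2(u)$ are closed and invariant under translations by $\mathbb Ru$. Moreover, $T^2_0(u)$ is a cone containing $\mathbb Ru$.*

(ii) *If $S$ is convex and $N:=\operatorname{cl}(\mathbb R_+(S-\bar x)+\mathbb Ru)$, then $T_0^2(u)=N$ and $T^2(u)+N\subset T^2(u)\subset N$.*

*Proof.* (i) Closedness follows by a diagonal argument, and the cone property by rescaling $s_n$. For $\theta\in\mathbb R$ put $t_n'=t_n(1-\theta s_n)$ and $s_n'=t_ns_n/t_n'$. Then
$$t_nu+t_ns_nz_n=t_n'u+t_n's_n'(z_n+\theta u),$$
and $t_n'/s_n'$ has the same limit as $t_n/s_n$. This proves the invariance. If $\bar x+t_nu_n\in S$ and $u_n\to u$, the choice $s_n=(t_n+\|u_n-u\|)^{1/2}$ shows that $0\in T_0^2(u)$.

(ii) Both tangent sets lie in $N$ by definition. Let $x\in S$. With the sequences just chosen, the points $(1-t_ns_n)(\bar x+t_nu_n)+t_ns_nx\in S$ show that $x-\bar x\in T_0^2(u)$. If $x_n=\bar x+t_nu+t_n^2z_n\in S$, $z_n\to z$ and $\lambda\ge0$, the points $(1-\lambda t_n^2)x_n+\lambda t_n^2x$ show that $z+\lambda(x-\bar x)\in T^2(u)$. Now apply (i). ■

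Fix a Hausdorff vector topology $\tau$ on $X$ that is coarser than or equal to the norm topology. The *direction* of a point $x\ne\bar x$ is $(x-\bar x)/\|x-\bar x\|$.

**Definition 2.2.** An *approach in the direction* $u$ is a sequence $(t_n,u_n)$ such that
$$t_n\downarrow0,\qquad \|u_n\|\to1,\qquad u_n\xrightarrow{\tau}u,\qquad x_n:=\bar x+t_nu_n\in S.$$
Its *corrections* are $w_n:=(u_n-u)/t_n$, so that $x_n=\bar x+t_nu+t_n^2w_n$. The set of all $u$ admitting an approach is denoted by $T_\tau$. We call $S$ *directionally compact* if every sequence in $S\setminus\{\bar x\}$ converging in norm to $\bar x$ has a subsequence whose directions $\tau$-converge.

For the norm topology, $T_\tau=T\cap S_X$. Every set is directionally compact for the weak topology of a reflexive space, and for the weak\* topology of the dual of a separable space.

Let $u\in T_\tau$. Denote by $C\subset X\times\mathbb R$ the convex cone generated by
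$$\big(T^2(u)\times\{1\}\big)\ \cup\ \big((T_0^2(u)\cup\mathbb Ru)\times\{0\}\big).$$
Merging the two tangent sets into one cone is the idea behind Penot's projective tangent set [14]. For $R>0$ let $d_R$ be the distance given by the norm $\|(z,\gamma)\|_R=\|z\|+R|\gamma|$. The distance between two sets is the infimum of the distances between their points.

**Definition 2.3.** Let $E\subset T_0^2(u)$. An approach in the direction $u$ is *$E$-free* if
$$\liminf_{n\to\infty}d_1\big((z,0),\ \mathbb R_+(w_n,1)-C\big)>0\qquad\forall z\in E.$$
The *defect* of $S$ in the direction $u$ relative to $E$ is
$$\delta_E(u):=\sup\Big\{\liminf_{n\to\infty}d_R\big((w_n,1),C\big):\ R>0,\ \text{the approach is $E$-free}\Big\}.$$
Put $V=\operatorname{co}\{(w_n,1):n\ge1\}$. The approach is *convexly $E$-free* if $d_1((z,0),\mathbb R_+V-C)>0$ for all $z\in E$. The *linear defect* is
$$\delta_E^{\rm lin}(u):=\sup\{d_R(V,C):\ R>0,\ \text{the approach is convexly $E$-free}\}.$$
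In both formulas $\sup\emptyset=0$.

Thus the defect measures how far the corrections stay from the convexified tangent sets, after discarding those that grow along a vector of $E$ modulo $C$. It involves no objective function. Clearly $\delta^{\rm lin}_E(u)\le\delta_E(u)\le\delta_\emptyset(u)$.

We compare it with the earlier hypotheses. For a cone $K$, let $[K]_\varepsilon$ consist of $0$ and of all $x\neq0$ with $d(x/\|x\|,K)<\varepsilon$. Following [8], $S$ is *second order tangentiable* at $\bar x$ if to each $u\in T$ and $\varepsilon>0$ corresponds a neighborhood $U$ of $0$ with
$$\operatorname{cone}[(S-\bar x)\cap U]\cap(u+U)\subset u+[T''(u)]_\varepsilon .$$
The geometric hypothesis of [8, Theorem 4.6], which always holds in finite dimensions, is

**(H)** $S$ is second order tangentiable at $\bar x$, and $T''(u)$ is locally compact for every $u\in T$.

The set $S$ is *outer second order regular* in a direction $u\in T\cap S_X$ if $d(w_n,T^2(u))\to0$ for every approach in that direction for the norm topology [4, Definition 3.85].

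**Proposition 2.4.** *Let $\tau$ be the norm topology.*

(i) *If $S$ is outer second order regular in the direction $u\in T\cap S_X$, then $\delta_\emptyset(u)=0$.*

(ii) *Assume* (H). *Then $S$ is directionally compact. Further, let $u\in T\cap S_X$, let $u^*\in X^*$ satisfy $u^*(u)=1$, and put $E=(T_0^2(u)\cap\ker u^*)\setminus\{0\}$. For every approach in the direction $u$, the vectors $y_n=w_n-u^*(w_n)u$ satisfy, along a subsequence,*
$$y_n\to y\in T^2(u)\cap\ker u^*,\qquad\text{or}\qquad \|y_n\|\to\infty\ \text{ and }\ y_n/\|y_n\|\to z\in E. \tag{1}$$
*Consequently $\delta_E(u)=0$.*

*Proof.* Assertion (i) follows from $T^2(u)\times\{1\}\subset C$.

For (ii), suppose that $v\in T$, $x_n\in S$, $x_n\to\bar x$, $\alpha_n>0$, and that the vectors $h_n=\alpha_n(x_n-\bar x)-v$ are nonzero and tend to $0$. Tangentiability gives $d(h_n/\|h_n\|,T''(v))\to0$. Bounded sequences in a locally compact cone have convergent subsequences, so $h_n/\|h_n\|$ has one too. Taking $v=0$ and $\alpha_n=1$ proves directional compactness.

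Now consider an approach in the direction $u$ and put $t_n'=t_nu^*(u_n)$. Then $t_n'/t_n\to1$, $t_ny_n\to0$ and
$$x_n=\bar x+t_n'u+t_n^2y_n .$$
Any cluster point of $\{y_n\}$ therefore lies in $T^2(u)\cap\ker u^*$. Suppose there is none. Apply the preceding observation with $v=u$ and $\alpha_n=1/t_n'$. Along a subsequence $y_n/\|y_n\|\to z$, and then necessarily $\|y_n\|\to\infty$. The numbers $s_n=t_n^2\|y_n\|/t_n'$ satisfy $s_n\to0$ and $t_n'/s_n\to0$, so $z\in E$. This proves (1).

Recall that $\mathbb Ru\times\{0\}\subset C$. In the first case of (1), $\liminf_n d_R((w_n,1),C)=0$ for every $R$. In the second, the vectors $(y_n,1)/\|y_n\|\in\mathbb R_+(w_n,1)-C$ tend to $(z,0)$ along a subsequence, so the approach is not $E$-free. Hence $\delta_E(u)=0$. ■

The defect can vanish when both earlier hypotheses fail.

**Example 2.5.** Let $e_0,e_1,\dots$ be an orthonormal basis of a Hilbert space, equipped with the norm topology. Let $\bar x=0$ and
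$$S=\{te_0+se_k:\ t\ge0,\ 0\le s\le t^{3/2},\ k\ge1\}\ \cup\ \{n^{-1}e_0+n^{-3/2}(e_n+e_{n+1}):\ n\ge1\}.$$
The directions of points of $S$ tending to $0$ converge to $e_0$. One has
$$T''(e_0)=T_0^2(e_0)=T^2(e_0)=\mathbb Re_0+\bigcup_{k\ge1}\mathbb R_+e_k,$$
which is not locally compact. The unit vectors $(e_n+e_{n+1})/\sqrt2$ are at distance $1/\sqrt2$ from this cone, so $S$ is neither second order tangentiable nor outer second order regular in the direction $e_0$. Nevertheless every correction satisfies $(w_n,1)\in C$, and $\delta_\emptyset(e_0)=0$.

## 3. Approximations

For a nonempty bounded set $A\subset X^*$ put
$$\|A\|=\sup_{a\in A}\|a\|,\qquad p_A(z)=\inf_{a\in A}a(z).$$
The function $p_A$ is positively homogeneous, superadditive and Lipschitz with constant $\|A\|$. Let $f:X\to\mathbb R$. For sufficient conditions, estimates of $f$ from below are enough, and they may vary with the direction.

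**Definition 3.1.** A pair $(A,\beta)$, with $A\subset X^*$ nonempty and bounded and $\beta\in\mathbb R$, is a *lower approximation* of $f$ in the direction $u\in T_\tau$ if every approach in that direction satisfies
$$\liminf_{n\to\infty}\frac{f(x_n)-f(\bar x)-p_A(x_n-\bar x)}{t_n^2}\ge\beta. \tag{2}$$

If $f$ is twice Fréchet differentiable at $\bar x$ and $\tau$ is the norm topology, one may take $A=\{Df(\bar x)\}$ and $\beta=\frac12D^2f(\bar x)(u,u)$.

A *second order approximation* in the sense of [8] is a pair of nonempty sets $A_f$, $B_f$ of continuous linear and bilinear forms. We use only the following consequence of its definition. If $x_n=\bar x+t_nu_n$, $t_n\downarrow0$ and $u_n\to u\ne0$, there are $a_n',a_n\in A_f$ and $b_n\in B_f$ with
$$f(x_n)-f(\bar x)=t_na_n'(u_n)+o(t_n), \tag{3}$$
$$f(x_n)-f(\bar x)=t_na_n(u_n)+\tfrac12t_n^2b_n(u_n,u_n)+o(t_n^2). \tag{4}$$

We also need some terminology from [8, 11]. For a set $B$ of forms, $\text{p-cl}B$ consists of the continuous forms that are pointwise limits of sequences in $B$. The set $\text{p-}B_\infty$ is defined likewise with sequences $t_nb_n$, where $b_n\in B$ and $t_n\downarrow0$. The set $B$ is *relatively p-compact* if each sequence in it has a subsequence converging pointwise to a continuous form. It is *abp-compact* if each sequence in it has either a bounded pointwise convergent subsequence, or a subsequence with $\|b_n\|\to\infty$ and $b_n/\|b_n\|$ converging pointwise to a nonzero form.

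**Proposition 3.2.** *Let $\tau$ be the norm topology. Let $(A_f,B_f)$ be a second order approximation of $f$ at $\bar x$, with $A_f$ bounded and $B_f$ abp-compact. Let $u\in T\cap S_X$ and $u^*\in X^*$ with $u^*(u)=1$. Assume that $a(u)\ge0$ for all $a\in A_f$, and that $b_*(u,u)>0$ for all nonzero $b_*\in\text{p-}(B_f)_\infty$. Then, for some $b\in\text{p-cl}B_f$,*
$$A=\{a-a(u)u^*:\ a\in A_f\},\qquad\beta=\tfrac12b(u,u)$$
*define a lower approximation of $f$ in the direction $u$.*

*Proof.* Put
$$\ell=\lim_{\eta\downarrow0}\ \inf\{b(v,v):\ b\in B_f,\ \|v-u\|<\eta\}\in[-\infty,+\infty).$$
Choose $b^k\in B_f$ and $v_k\to u$ with $b^k(v_k,v_k)\to\ell$. The second alternative in abp-compactness would give a nonzero $b_*\in\text{p-}(B_f)_\infty$ with $b_*(u,u)\le0$. Hence a bounded subsequence of $\{b^k\}$ converges pointwise to some $b$, and $b(u,u)=\ell$.

In (4) we now have $\liminf_n b_n(u_n,u_n)\ge\ell=2\beta$. Moreover, for large $n$,
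$$t_na_n(u_n)\ge p_A(x_n-\bar x)+t_na_n(u)u^*(u_n)\ge p_A(x_n-\bar x).$$
This gives (2). ■

**Definition 3.3.** Let $u\in T_\tau$ and $E\subset T_0^2(u)$. A nonempty bounded set $A\subset X^*$ is *$E$-admissible* at $u$ if
$$a(u)=0\quad\forall a\in A,\qquad p_A(z)\ge0\quad\forall z\in T_0^2(u),\qquad p_A(z)>0\quad\forall z\in E.$$

The next theorem identifies the defect as the largest error that can arise when $p_A(w_n)$ is estimated by the values of $p_A$ on $T^2(u)$.

**Theorem 3.4.** *Let $u\in T_\tau$ and $E\subset T_0^2(u)$.*

(i) *Suppose that $\delta_E(u)<\infty$, that $A$ is $E$-admissible, and that $p_A\ge m$ on $T^2(u)$ for some $m\in\mathbb R$. Then every approach in the direction $u$ satisfies*
$$\liminf_{n\to\infty}p_A(w_n)\ge m-\|A\|\,\delta_E(u).$$

(ii) *Suppose that $E$ is separable in norm and $0<\rho<\delta_E(u)$. Then there are a countable $E$-admissible set $A$ with $\|A\|\le1$, a number $m\in\mathbb R$ and an approach in the direction $u$ such that*
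$$p_A\ge m\ \text{ on }T^2(u),\qquad\limsup_{n\to\infty}p_A(w_n)<m-\rho.$$

*Both assertions also hold with $\delta^{\rm lin}_E(u)$ in place of $\delta_E(u)$ and with $A$ a singleton.*

*Proof.* (i) Fix $L>\|A\|$ and $R>0$ with $LR\ge|m|$. The function
$$\varphi(z,\gamma)=p_A(z)-m\gamma$$
is positively homogeneous, superadditive and $L$-Lipschitz for $\|\cdot\|_R$. It is nonnegative on the generators of $C$, hence on $C$.

Suppose that $\liminf_n\varphi(w_n,1)<-L\delta_E(u)$. Passing to a subsequence, we have $\varphi(w_n,1)\le-\sigma$ for all $n$, where $\sigma>L\delta_E(u)\ge0$. For $\mu\ge0$ and $v\in C$, superadditivity gives
$$\varphi(\mu(w_n,1)-v)\le\mu\varphi(w_n,1)-\varphi(v)\le0.$$
By the Lipschitz property, for every $z\in E$,
$$d_R\big((z,0),\mathbb R_+(w_n,1)-C\big)\ge\frac{p_A(z)}L>0,\qquad d_R\big((w_n,1),C\big)\ge\frac\sigma L.$$
The second inequality holds also when $E$ is empty. Since the norms $\|\cdot\|_R$ are equivalent, the approach is $E$-free, and so $\delta_E(u)\ge\sigma/L$. This is a contradiction. Letting $L\downarrow\|A\|$ proves (i).

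If $A$ is a singleton, $\varphi$ is linear, so $\varphi\le-\sigma$ on $V=\operatorname{co}\{(w_n,1):n\geq1\}$. The same argument then applies with $V$ and $\delta_E^{\rm lin}(u)$.

(ii) We treat both defects together. Choose $\rho'>\rho$ smaller than the defect under consideration, and $\varepsilon>0$ with
$$\frac{\rho'-3\varepsilon}{1+2\varepsilon}>\rho. \tag{5}$$
For $\delta_E(u)$, take a suitable $E$-free approach, delete finitely many terms, and put $V_n=\{(w_n,1)\}$. For $\delta_E^{\rm lin}(u)$, take a suitable convexly $E$-free approach and put $V_n=V$ for all $n$. In either case we obtain $R>0$ such that, with $K_n=\mathbb R_+V_n-C$,
$$d_R(V_n,C)>\rho'\quad\forall n,\qquad r(z):=\liminf_{n\to\infty}d_R((z,0),K_n)>0\quad\forall z\in E.$$
Each $K_n$ is a convex cone. Equip $X\times\mathbb R$ with $\|\cdot\|_R$. The functional $(a,\beta):(z,\gamma)\mapsto a(z)+\beta\gamma$ then has norm $\max\{\|a\|,|\beta|/R\}$.

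*Step 1: separation.* Separating the convex set $C-V_n$ from the open ball of radius $\rho'$ about the origin gives $\psi_{n,0}$ with
$$\|\psi_{n,0}\|=1,\qquad\psi_{n,0}\ge0\ \text{ on }C,\qquad\psi_{n,0}\le-\rho'\ \text{ on }V_n.$$
By the Lindelöf property, $E$ is covered by at most countably many open balls with centers $z_k\in E$ and radii $r(z_k)/2$, $k\ge1$. The Hahn–Banach theorem gives functionals $\psi_{n,k}$ with
$$\|\psi_{n,k}\|\le1,\qquad\psi_{n,k}\le0\ \text{ on }K_n,\qquad\psi_{n,k}(z_k,0)=d_R((z_k,0),K_n).$$
In particular, $\psi_{n,k}\ge0$ on $C$ and $\psi_{n,k}\le0$ on $V_n$.

*Step 2: positivity on $E$.* As in the classical construction of strictly positive functionals on separable cones, we form the series
$$\varphi_n=\psi_{n,0}+\varepsilon\sum_{k\ge1}2^{-k}\psi_{n,k},$$
the sum being zero if $E$ is empty. Then $\|\varphi_n\|\le1+\varepsilon$, $\varphi_n\ge0$ on $C$, and $\varphi_n\le-\rho'$ on $V_n$. Let $z\in E$ and choose $k$ with $\|z-z_k\|<r(z_k)/2$. Since $(z,0)\in C$, every term is nonnegative at $(z,0)$. Therefore
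$$\liminf_{n\to\infty}\varphi_n(z,0)\ge\varepsilon2^{-k}\big(r(z_k)-\|z-z_k\|\big)>0. \tag{6}$$

*Step 3: the linear defect.* Here all choices can be made independently of $n$, so that $\varphi_n=(a,\beta)$. Put $A=\{a/(1+\varepsilon)\}$ and $m=-\beta/(1+\varepsilon)$. Nonnegativity on $C$ and (6) show that $A$ is $E$-admissible and that $p_A\ge m$ on $T^2(u)$. Also $p_A(w_n)\le m-\rho'/(1+\varepsilon)$, and (5) concludes this case.

*Step 4: the defect $\delta_E(u)$.* By (6), the functional $\chi=\sum_n2^{-n}\varphi_n$ is positive on $E\times\{0\}$. It is nonnegative on $C$. Choose $\varepsilon_n>0$ with $\varepsilon_n\|\chi\|\le\varepsilon$ and $\varepsilon_n|\chi(w_n,1)|\le\varepsilon$, and write
$$(a_n,\beta_n)=\varphi_n+\varepsilon_n\chi .$$
These functionals have norm at most $1+2\varepsilon$, are nonnegative on $C$, and satisfy $a_n(w_n)+\beta_n\le-\rho'+\varepsilon$. For $z\in E$, each $a_n(z)$ is positive and $\liminf_na_n(z)>0$. Hence $\inf_na_n(z)>0$.

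As $\{\beta_n\}$ is bounded, we may pass to a subsequence with $|\beta_n-\bar\beta|\le\varepsilon$ for some $\bar\beta\in\mathbb R$. With $m_0=-\bar\beta-\varepsilon$ we obtain
$$a_n\ge m_0\ \text{ on }T^2(u),\qquad a_n(w_n)\le m_0-(\rho'-3\varepsilon).$$
By (5), the set $A=\{a_n/(1+2\varepsilon):n\ge1\}$ and the number $m=m_0/(1+2\varepsilon)$ have all the required properties. ■

## 4. Optimality conditions

Consider the problem of minimizing $f$ over $S$, and put
$$\kappa(f)=\liminf_{x\to\bar x,\ x\in S\setminus\{\bar x\}}\frac{f(x)-f(\bar x)}{\|x-\bar x\|^2},$$
with $\kappa(f)=+\infty$ if $\bar x$ is isolated in $S$. The inequality $\kappa(f)>0$ is the *quadratic growth* condition. It implies that $\bar x$ is a strict local minimizer.

A sequence in $S\setminus\{\bar x\}$ converging to $\bar x$ is *critical* if
$$\limsup_{n\to\infty}\frac{f(x_n)-f(\bar x)}{\|x_n-\bar x\|}\le0.$$
A *critical direction* is the $\tau$-limit of the directions of a critical sequence. It belongs to $T_\tau$, and it may be $0$ when $\tau$ is not the norm topology.

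**Theorem 4.1** (Second order sufficient condition). *Assume the following.*

(i) *Every critical sequence has a subsequence whose directions $\tau$-converge.*

(ii) *For every critical direction $u$ there are a set $E\subset T_0^2(u)$, a lower approximation $(A,\beta)$ of $f$ in the direction $u$, and $c\in\mathbb R$ such that*

  (a) *$A$ is $E$-admissible at $u$;*

  (b) *$p_A(z)+\beta\ge c$ for all $z\in T^2(u)$;*

  (c) *$\delta_E(u)<\infty$ and $\eta(u):=c-\|A\|\,\delta_E(u)>0$.*

*Then $\kappa(f)>0$. Moreover, $\kappa(f)\ge\inf\eta(u)$, the infimum being taken over the critical directions. Whenever $A$ is a singleton, $\delta_E(u)$ may be replaced by $\delta_E^{\rm lin}(u)$.*

*Proof.* We may suppose that $\kappa(f)<+\infty$. A sequence $\{x_n\}$ realizing the lower limit $\kappa(f)$ is then critical. Put $t_n=\|x_n-\bar x\|$. By (i), a subsequence defines an approach in a critical direction $u$. Take $E,A,\beta,c$ as in (ii). Since $A$ annihilates $u$, we have $p_A(x_n-\bar x)=t_n^2p_A(w_n)$. By (2) and Theorem 3.4(i) with $m=c-\beta$,
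$$\kappa(f)\ge\beta+\liminf_{n\to\infty}p_A(w_n)\ge\eta(u)>0.\qquad ■$$

**Remark 4.2.** With $E=\emptyset$, conditions (a) and (b) are the familiar necessary conditions (cf. [14] and [8, Theorem 4.3]). To see this, let $\tau$ be the norm topology and $u\in T\cap S_X$. Suppose that $A$ annihilates $u$, and that the quotient in (2) converges to $\beta$ along every approach in the direction $u$. If $\kappa(f)\ge c$, then $\liminf_np_A(w_n)+\beta\ge c$ along all these approaches. Taking $w_n\to z\in T^2(u)$ gives (b). Taking $w_n=(s_n/t_n)z_n$ with $z_n\to z\in T_0^2(u)$ gives $p_A(z)\ge0$.

We now recover the result of [8], with quadratic growth as the conclusion.

**Corollary 4.3.** *Assume* (H). *Let $(A_f,B_f)$ be a second order approximation of $f$ at $\bar x$, with $A_f$ bounded and relatively p-compact and $B_f$ abp-compact. Suppose that $a(u)\ge0$ for all $a\in A_f$ and $u\in T$. Suppose also that, whenever $u\in T\cap S_X$ and $a(u)\le0$ for some $a\in\text{p-cl}A_f$, there is $u^*\in X^*$ with $u^*(u)=1$ such that*

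1. *$a(z)+\frac12b(u,u)>0$ for all $z\in T^2(u)\cap\ker u^*$, $a\in\text{p-cl}A_f$ and $b\in\text{p-cl}B_f$;*
2. *$a(z)>0$ for all nonzero $z\in T_0^2(u)\cap\ker u^*$ and all $a\in\text{p-cl}A_f$;*
3. *$b_*(u,u)>0$ for all nonzero $b_*\in\text{p-}(B_f)_\infty$.*

*Then $\kappa(f)>0$.*

*Proof.* We use the norm topology. Hypothesis (i) of Theorem 4.1 follows from Proposition 2.4. Let $u$ be a critical direction. By (3) and the assumptions on $A_f$, we have $a(u)\le0$ for some $a\in\text{p-cl}A_f$. Take the corresponding $u^*$, the set $E$ of Proposition 2.4(ii), and the pair $(A,\beta)$ of Proposition 3.2. Then $\delta_E(u)=0$.

The function $p_A$ is invariant under translations by $\mathbb Ru$. For $z\in\ker u^*$, relative p-compactness gives $p_A(z)=a(z)$ for some $a\in\text{p-cl}A_f$. Hence $A$ is $E$-admissible, by condition 2 and Lemma 2.1(i).

It remains to find $c>0$ satisfying (b). Any $c>0$ will do if $T^2(u)=\emptyset$. Otherwise let $m=\inf_{T^2(u)}p_A<+\infty$, and choose $z_n\in T^2(u)$ with $p_A(z_n)\to m$. By the definition of $T^2(u)$, there is an approach in the direction $u$ with $\|w_n-z_n\|\to0$. The vectors $y_n$ of Proposition 2.4 satisfy $p_A(y_n)=p_A(w_n)\to m$. The second alternative in (1) would give $p_A(z)\le0$ for some $z\in E$, which is impossible. So the first alternative holds, and $c:=m+\beta=p_A(y)+\beta$ is positive by condition 1. ■

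In a Hilbert space, the choice $u^*=\langle u,\cdot\rangle$ gives [8, Theorem 4.6']. The normed space statement [8, Theorem 4.6] requires $a(z)>0$ on $T_0^2(u)\setminus\mathbb R_+u$. This set contains $-u$ by Lemma 2.1, so the requirement is incompatible with $a(u)\ge0$. As printed, that theorem therefore applies only when no direction needs a second order test. Corollary 4.3 contains it and supplies a version with second order content in every normed space.

The freedom to choose $E$ is useful already in finite dimensions.

**Example 4.4.** In Euclidean $\mathbb R^3$ let $\bar x=0$,
$$S=\{x:\ x_2\ge|x_1|^{3/2}\},\qquad f(x)=x_2-x_1^2+x_3^2.$$
A critical direction has $u_2=0$, and $T_0^2(u)=\{z:z_2\ge0\}$ by Lemma 2.1(ii). Take $A=\{e_2\}$ and $\beta=u_3^2-u_1^2$.

If $u_1=0$, then $T^2(u)=T_0^2(u)$ contains all corrections. So $\delta_\emptyset(u)=0$, and $c=1$ works.

If $u_1\ne0$, the second coordinate $\lambda_n$ of $w_n$ tends to $+\infty$ along every approach, so $T^2(u)=\emptyset$. Since $w_n/\lambda_n-e_2\in T_0^2(u)$, we have $(e_2,1/\lambda_n)\in\mathbb R_+(w_n,1)-C$. No approach is $\{e_2\}$-free, so $\delta_{\{e_2\}}(u)=0$ and any $c>0$ works.

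Theorem 4.1 yields quadratic growth. Here condition 2 of Corollary 4.3 fails at every critical direction, and outer second order regularity fails whenever $u_1\neq0$.

A finite positive defect occurs naturally with the weak topology.

**Example 4.5.** Let $\bar x,e_1,e_2,\dots$ be an orthonormal basis of a Hilbert space. Let $S=\{x:\|x\|\ge1\}$ and let $\tau$ be the weak topology. Hypothesis (H) fails, since $T$ is a half-space. For $u\perp\bar x$ with $\|u\|\le1$, expanding the squared norm gives
$$T^2(u)=\{z:\langle\bar x,z\rangle\ge-\tfrac12\|u\|^2\},\qquad T_0^2(u)=\{z:\langle\bar x,z\rangle\ge0\}.$$
For $R\ge\frac12$ it follows that $d_R((w,1),C)=\max\{0,-\langle\bar x,w\rangle-\frac12\|u\|^2\}$. Feasibility of $x_n$ means $\langle\bar x,w_n\rangle\ge-\frac12\|u_n\|^2$. The value $\langle\bar x,w_n\rangle=-\frac12$ is attained by
$$u_n=u+(1-\|u\|^2)^{1/2}v_n-\tfrac12t_n\bar x,$$
where $\{v_n\}$ is orthonormal and orthogonal to $u$ and $\bar x$. Hence
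$$\delta_\emptyset(u)=\delta_\emptyset^{\rm lin}(u)=\tfrac12(1-\|u\|^2).$$

Let $f(\bar x+h)=\langle\bar x,h\rangle+\sum_k\beta_k\langle h,e_k\rangle^2$, where $\beta_k\to\beta_\infty\in\mathbb R$. Critical directions are orthogonal to $\bar x$. Take
$$A=\{\bar x\},\qquad \beta=\sum_k\beta_k\langle u,e_k\rangle^2+\beta_\infty(1-\|u\|^2),\qquad c=\beta-\tfrac12\|u\|^2.$$
Condition (c) becomes
$$\sum_k(\beta_k-\tfrac12)\langle u,e_k\rangle^2+(\beta_\infty-\tfrac12)(1-\|u\|^2)>0.$$
It holds for all these $u$ exactly when $\inf_k\beta_k>\frac12$. This is also necessary for quadratic growth, as one sees on the unit circles through $\bar x$ and $e_k$. If the defect term were omitted, the choice $\beta_k=\frac12+\frac1k$ would pass the test although quadratic growth fails.

To prove sharpness in general, we need an objective whose critical sequences follow a prescribed feasible sequence. It is given by the classical McShane extension formula.

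**Lemma 4.6.** *Let $x_n\in S\setminus\{\bar x\}$ converge to $\bar x$. Let $g$ be Lipschitz on the closed unit ball centered at $\bar x$, with $g(\bar x)=0$ and $g(x_n)<0$ for large $n$. Then there is a Lipschitz function $f:X\to\mathbb R$ with the following properties.*

(i) *$f(\bar x)=0$, $f\ge g$ on that ball, and $f(x_n)<0$ for large $n$.*

(ii) *For every critical sequence $\{y_k\}$ of $f$ there are indices $n_k\to\infty$ such that the difference between the directions of $y_k$ and $x_{n_k}$ tends to $0$ in norm.*

*Proof.* Deleting finitely many terms, assume that $g(x_n)<0$ and $s_n:=\|x_n-\bar x\|\le\frac12$ for all $n$. Let $L\ge1$ be a Lipschitz constant of $g$ on the ball. Put $r_n=\max\{g(x_n),-s_n^2\}<0$ and
$$f(x)=\min\Big\{L\|x-\bar x\|,\ \inf_n\big(r_n+L\|x-x_n\|\big)\Big\}.$$
This function is finite and $L$-Lipschitz. Each term majorizes $g$ on the ball, and $f(x_n)\le r_n$. This proves (i).

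Let $\{y_k\}$ be critical and put $\sigma_k=\|y_k-\bar x\|$. There is a positive null sequence $\{\varepsilon_k\}$ with $f(y_k)<\varepsilon_k\sigma_k$. For large $k$ we have $\varepsilon_k<1\le L$, so some index $n_k$ satisfies $r_{n_k}+L\|y_k-x_{n_k}\|<\varepsilon_k\sigma_k$. Hence
$$\|y_k-x_{n_k}\|\le s_{n_k}^2+\varepsilon_k\sigma_k.$$
It follows that $s_{n_k}\le\frac12s_{n_k}+2\sigma_k$, that is, $s_{n_k}\le4\sigma_k$. Therefore $n_k\to\infty$ and $\|y_k-x_{n_k}\|=o(\sigma_k)$. The two directions differ by at most $2\|y_k-x_{n_k}\|/\sigma_k$, which proves (ii). ■

**Theorem 4.7** (Best constant). *Let $u\in T_\tau$, let $E\subset T_0^2(u)$ be separable, and let $0<c<\delta_E(u)$. Then there is a Lipschitz function $f$ such that*

(i) *hypothesis* (i) *of Theorem 4.1 holds, and $u$ is the only critical direction;*

(ii) *$f$ has a lower approximation $(A,\beta)$ in the direction $u$, with $\|A\|\le1$, satisfying* (a) *and* (b) *for the given $E$ and $c$;*

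(iii) *$\bar x$ is not a local minimizer of $f$ on $S$.*

*If $c<\delta_E^{\rm lin}(u)$, the set $A$ can be taken to be a singleton.*

*Proof.* Apply Theorem 3.4(ii) with $\rho=c$ to obtain $A$, $m$ and an approach. Put $\beta=c-m$ and
$$g(x)=p_A(x-\bar x)+\beta\|x-\bar x\|^2. \tag{7}$$
Then (a) and (b) hold, and
$$\limsup_{n\to\infty}\frac{g(x_n)}{t_n^2}=\limsup_{n\to\infty}p_A(w_n)+\beta<0. \tag{8}$$
Let $f$ be given by Lemma 4.6. Since $f(\bar x)=0$ and $f\ge g$ near $\bar x$, the pair $(A,\beta)$ is a lower approximation of $f$ in the direction $u$. Since $f(x_n)<0$ for large $n$, the point $\bar x$ is not a local minimizer and $u$ is critical. By Lemma 4.6(ii), the directions of every critical sequence $\tau$-converge to $u$. ■

Consequently, for any set, any direction $u\in T_\tau$ and any separable $E$, the defect in condition (c) cannot be replaced by a smaller nonnegative number. We can now identify the exact replacement for hypothesis (H).

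**Theorem 4.8** (Characterization of the feasible sets). *For every $u\in T_\tau$ fix a separable set $E_u\subset T_0^2(u)$. Say that $f$ passes the tangent set test if, at each critical direction $u$, it has a lower approximation satisfying* (a) *and* (b) *with $E=E_u$ and some $c>0$. The following are equivalent.*

(i) *$S$ is directionally compact, and $\delta_{E_u}(u)=0$ for all $u\in T_\tau$.*

(ii) *Every function passing the test has quadratic growth on $S$ at $\bar x$.*

(iii) *Every Lipschitz function passing the test has a local minimum on $S$ at $\bar x$.*

*The same equivalence holds with $\delta_{E_u}^{\rm lin}(u)$ if the test is restricted to singletons $A$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and clearly (ii) implies (iii). Assume (iii). By Theorem 4.7, all the defects in question vanish.

Suppose that some sequence $x_n\to\bar x$ in $S\setminus\{\bar x\}$ has no subsequence with $\tau$-convergent directions. Apply Lemma 4.6 with $g(x)=-\|x-\bar x\|^2$. The resulting function has no critical direction, so it passes the test. It has no local minimum at $\bar x$, contrary to (iii). ■

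**Remark 4.9.** For the constraint $x\in S$ in finite dimensions and twice differentiable objectives, Theorem 4.1 contains the condition of [13, 14] through Corollary 4.3. It also contains the condition based on outer second order regularity [3, 9], through Proposition 2.4(i). Indeed, under that regularity a linear functional bounded below on $T^2(u)$ is automatically nonnegative on $T_0^2(u)$.

The sharpness in Theorems 4.7 and 4.8 concerns a whole class of objectives. For one given smooth objective, the criteria of [6, 15] can succeed where the tangent set test does not, for instance at a direction with infinite defect.

## 5. Problems with convex constraints

In this section $S$ is convex, $\tau$ is the norm topology and $u\in T\cap S_X$. Let $N=T_0^2(u)$ be the convex cone of Lemma 2.1(ii). Every correction $w_n=t_n^{-2}(x_n-\bar x)-t_n^{-1}u$ lies in $N$.

**Proposition 5.1.** *One has*
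$$\delta_\emptyset(u)=\sup\ \limsup_{n\to\infty}\,d\big(w_n,\operatorname{co}T^2(u)\big), \tag{9}$$
*the supremum being taken over all approaches in the direction $u$. If $X$ is finite dimensional and $N$ is polyhedral, in particular if $\dim X\le3$, then $\delta_\emptyset^{\rm lin}(u)=\delta_\emptyset(u)$.*

*Proof.* If $T^2(u)=\emptyset$, then $C\subset X\times\{0\}$ and all the quantities are $+\infty$. Otherwise fix $z_0\in T^2(u)$ and put $Q=\operatorname{co}T^2(u)$. Lemma 2.1(ii) gives $Q+N\subset Q\subset N$.

Every $(z,\gamma)\in C$ has $\gamma\ge0$ and $z\in\gamma Q+N$. If $\gamma\ge1$, then $z\in Q$. If $\gamma<1$, then $z+(1-\gamma)z_0\in Q$. In both cases
$$d(w,Q)\le\|w-z\|+|1-\gamma|\,\|z_0\|\qquad\forall w\in X.$$
Since $Q\times\{1\}\subset C$, we get $d_R((w,1),C)=d(w,Q)$ for $R>\|z_0\|$. Subsequences of approaches are approaches, so (9) follows.

Now let $X$ be finite dimensional, $N$ polyhedral and $0<\rho<\delta_\emptyset(u)$. Write $m(a)=\inf_Qa$. By (9) and separation, there are an approach and unit functionals $a_n$ with
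$$a_n(w_n)\le m(a_n)-\rho .$$
Since $Q+N\subset Q$, each $a_n$ is nonnegative on $N$. We may assume that $a_n\to a$. Then $\{a\}$ is $\emptyset$-admissible, $0\le m(a)<\infty$, and $\limsup_nm(a_n)\le m(a)$.

Fix $\varepsilon\in(0,1)$. For large $n$, the functional $a_n-(1-\varepsilon)a$ is nonnegative on each of the finitely many generators of $N$, hence at $w_n$. Thus
$$(1-\varepsilon)\limsup_{n\to\infty}a(w_n)\le m(a)-\rho.$$
Letting $\varepsilon\downarrow0$ and applying Theorem 3.4(i), we obtain $\delta_\emptyset^{\rm lin}(u)\ge\rho$. So the two defects agree.

Finally, if $\dim X\le3$, then $N/\mathbb Ru$ is a closed convex cone in a space of dimension at most two. It is polyhedral, and so is $N$. ■

This gives a converse to the sufficiency of outer second order regularity.

**Corollary 5.2.** *Assume that $T^2(u)$ is convex. The following are equivalent.*

(i) *$S$ is outer second order regular in the direction $u$.*

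(ii) *Whenever a function $f$ has a lower approximation in the direction $u$ satisfying* (a) *and* (b) *with $E=\emptyset$ and $c>0$, one has $\liminf_nt_n^{-2}(f(x_n)-f(\bar x))>0$ along every approach in that direction.*

*If $X$ is a finite dimensional Euclidean space and $N$ is polyhedral, it suffices to require* (ii) *for polynomials of degree at most two, with $A=\{Df(\bar x)\}$ and $\beta=\frac12D^2f(\bar x)(u,u)$.*

*Proof.* By (9), assertion (i) means $\delta_\emptyset(u)=0$. In that case (ii) follows from (2) and Theorem 3.4(i). If $\delta_\emptyset(u)>0$, the function (7) violates (ii) by (8). In the polyhedral Euclidean case, Proposition 5.1 allows a singleton $A$ in (7), and $g$ is then a polynomial of degree at most two. ■

Outer second order regularity is known not to be necessary for smooth objectives in general; compare the discussion of parabolic regularity in [12, Section 3]. We close by showing that, for convex sets, four is the first dimension in which $\delta_\emptyset(u)$ and $\delta_\emptyset^{\rm lin}(u)$ can differ.

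**Example 5.3.** Let $X$ consist of the pairs $(t,Y)$, where $t\in\mathbb R$ and $Y$ is a symmetric $2\times2$ matrix. Use the norm $|t|+\|Y\|$, with the spectral norm on matrices. For $r>0$ define the convex function
$$h_r(t)=\begin{cases}t^2,&|t|\le r,\\ 2r|t|-r^2,&|t|>r.\end{cases}$$
It satisfies $0\le h_r(t)\le\min\{t^2,2r|t|\}$. For $\theta\in(-\pi/2,\pi/2]$ let $\xi_\theta=(\cos\theta,\sin\theta)$. Put $r(\theta)=\theta^6$ for $\theta\ne0$, and $r(0)=1$. Consider the closed convex set
$$S=\{(t,Y):\ \langle Y\xi_\theta,\xi_\theta\rangle\ge h_{r(\theta)}(t)\ \text{ for all }\theta\},\qquad\bar x=0,\quad u=(1,0).$$

The corrections $w_n=(\omega_n,Z_n)$ of any approach in the direction $u$ satisfy
$$Z_n\succeq0,\qquad\liminf_{n\to\infty}\langle Z_n\xi_\theta,\xi_\theta\rangle\ge1\quad\text{for each fixed }\theta. \tag{10}$$
Also $(t,t^2Z)\in S$ whenever $Z\succeq I$. Hence $T^2(u)=\mathbb R\times\{Z:Z\succeq I\}$.

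A linear functional $a$ with $a\ge m$ on $T^2(u)$ has the form $a(t,Y)=\operatorname{tr}(MY)$, where $M\succeq0$ and $\operatorname{tr}M\ge m$. The spectral decomposition of $M$ and (10) give $\liminf_na(w_n)\ge m$. By Theorem 3.4(ii), $\delta_\emptyset^{\rm lin}(u)=0$.

On the other hand, let $\theta_n=1/n$ and $t_n=\theta_n^3$, and let $\zeta_n$ be a unit vector orthogonal to $\xi_{\theta_n}$. Put
$$Z_n=\frac{\zeta_n\zeta_n^{\mathsf T}}{\sin^2(\theta_n/2)}+128\,\theta_n^3I.$$
If $|\theta-\theta_n|\le\theta_n/2$, then $h_{r(\theta)}(t_n)\le2(2\theta_n)^6t_n=128\,\theta_n^3t_n^2$. For all other $\theta$ we have $\sin^2(\theta-\theta_n)\ge\sin^2(\theta_n/2)$, so $\langle Z_n\xi_\theta,\xi_\theta\rangle\ge1$. Thus $(t_n,t_n^2Z_n)\in S$. Since $t_n\|Z_n\|\to0$, this is an approach in the direction $u$ with corrections $(0,Z_n)$.

We have $\langle Z_n\xi_{\theta_n},\xi_{\theta_n}\rangle\to0$, so (9) gives $\delta_\emptyset(u)\ge1$. By (10), adding $(0,I)$ to any correction produces an element of $T^2(u)$, so $\delta_\emptyset(u)\le1$. Therefore
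$$\delta_\emptyset^{\rm lin}(u)=0,\qquad\delta_\emptyset(u)=1.$$
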